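# Ideal Separators and Linear-Cost Covering with Three-Dimensional or Minor-Free Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a linear cost under covering constraints and precedence constraints on a finite set $N$. The partial order either has dimension at most three and is given with an embedding in $\mathbb{R}^3$, or has a cover graph that excludes a fixed minor. We prove that such orders have cheap balanced separators that are ideals. For an integer-valued submodular covering function $\mu$, this replaces the known approximation ratio $\Pi$, the width of the order, by $O(\log^{4+\varepsilon}\Pi\cdot\log\mu(N))$ in randomized polynomial time and by $O(\log\Pi\cdot\log\mu(N))$ in quasi-polynomial time. On the same orders, we obtain polynomial-time approximation schemes for a fixed number of linear covering constraints with arbitrary multiplicities, and for the partially ordered knapsack problem. Under standard complexity assumptions, the covering results extend neither to dimension four nor to cover graphs of maximum degree three.

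## 1 Introduction

Let $\preceq$ be a partial order on a finite set $N$. A subset of $N$ is an *ideal* if it contains all predecessors of its elements. Ideals are the feasible sets of problems with precedence constraints. The *width* $\Pi$ of the order is the largest size of an antichain. Its *dimension* is the least $d$ such that it embeds in $\mathbb{R}^d$ with the coordinatewise order. Its *cover graph* is the undirected Hasse diagram.

Covering problems over ideals have been studied both for general orders and for special ones. McCormick, Peis, Verschae, and Wierz [18] gave a $\Pi$-approximation algorithm for $0/1$ covering programs with precedence constraints, and pseudo-polynomial algorithms for general multiplicities. Kamiyama [13] extended the ratio $\Pi$ to submodular costs and to the submodular set covering constraints of Wolsey [24]. For $m$ sets, the closely related red-blue set cover and minimum $k$-union problems have ratios $\tilde O(m^{1/3})$ [7] and $O(m^{1/4+\varepsilon})$ [6]. Much better guarantees are known for simple orders. Johnson and Niemi [12] gave approximation schemes for the knapsack problem on trees, and Kolliopoulos and Steiner [14] did so for orders of dimension two. Szyfelbein and Dereniowski [22] obtained polylogarithmic guarantees for set covering on in-forests and out-forests.

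Here we determine, in terms of the dimension and of the cover graph, how far guarantees of the latter kind extend. Fix an integer $h\ge 2$. We call an order *admissible* if

- its cover graph has no $K_h$-minor, or
- it is given with an embedding in $\mathbb{R}^3$.

Our main tool is a separator theorem for admissible orders (Theorem 7). If every element together with its predecessors costs at most $r$, and the total cost is $W$, then deleting an ideal of cost $O(\sqrt{rW})$ breaks the order into balanced, mutually incomparable parts. For linear costs and admissible orders, we derive the following results.

1. Under a covering constraint given by an integer-valued monotone submodular function $\mu$, the ratio $O(\log^{4+\varepsilon}\Pi\cdot\log\mu(N))$ is achievable in randomized polynomial time. The ratio $O(\log\Pi\cdot\log\mu(N))$ is achievable in quasi-polynomial time (Theorem 13). The latter nearly matches the lower bound known for trees [10].
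2. The problem of [18] with a fixed number of covering inequalities has a polynomial-time approximation scheme, for arbitrary multiplicities (Theorem 15). So does the partially ordered knapsack problem (Theorem 16).

Under standard assumptions, the covering results fail in dimension four and for cover graphs of maximum degree three (Theorem 17). The linearity of the cost is also needed: for submodular costs, a ratio $o(\sqrt{|N|/\ln|N|})$ requires superpolynomially many queries even on an antichain [21]. We do not improve the ratio for arbitrary orders. We know of no earlier approximation scheme or polylogarithmic ratio for these problems in dimension three or for planar cover graphs.

Several ideas come from earlier work. Our proof for excluded minors adapts the argument of Alon, Seymour, and Thomas [2], with the alternating reachability layers that Thorup [23] used for planar digraphs. In dimension three we apply a planar separator to a Delaunay-type graph, a familiar device in geometric approximation (see, e.g., [19]). The budget-halving recursion of Algorithm 1 and its unfolding into a tree follow work on planar directed Steiner problems [4, 9]. Algorithm 2 is a recursive greedy algorithm in the style of Chekuri and Pál [5].

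## 2 Preliminaries

We write $n:=|N|$, and $c(X):=\sum_{i\in X}c(i)$ for a vector $c$. The characteristic vector of $X$ is $\chi_X$. Inside $O(\cdot)$, the symbol $\log x$ means $\log(2+x)$, and constants may depend on $h$ and $\varepsilon$.

Define ${\downarrow}X:=\{i\in N\mid i\preceq j\text{ for some }j\in X\}$, and define ${\uparrow}X$ symmetrically. A set $M\subseteq N$ is *convex* if $M={\downarrow}M\cap{\uparrow}M$. An *ideal of $M$* is a set $X\subseteq M$ with ${\downarrow}X\cap M=X$. If $M$ is convex, then so are $X$ and $M\setminus X$ for every ideal $X$ of $M$.

The *components* of a convex set are the components of its comparability graph. They coincide with the components of the subgraph that it induces in the cover graph. Admissibility is preserved by passing to a convex subset and by reversing the order.

We are given a cost vector $c\in\mathbb{Z}_+^N$ and a value oracle for a monotone submodular function $\mu\colon 2^N\to\mathbb{Z}_+$ with $\mu(\emptyset)=0<\mu(N)$. Our main problem is the following.

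$$\begin{array}{ll}\text{Minimize}& c(X)\\ \text{subject to}& \mu(X)=\mu(N)\\ & X\text{ is an ideal.}\end{array}\tag{1}$$

Its optimal value is denoted by $\mathrm{OPT}$. We have $\mathrm{OPT}=0$ exactly when $\{i\mid c({\downarrow}i)=0\}$ is feasible, so we assume $\mathrm{OPT}>0$.

We use four known theorems. A point $p$ *dominates* a point $q$ if $p\ge q$ in every coordinate.

**Theorem 1** (Lipton and Tarjan [16])**.** *In a planar graph with $s$ vertices and non-negative vertex weights, one can find in polynomial time $O(\sqrt s)$ vertices whose deletion leaves components with at most $2/3$ of the total weight each.*

**Theorem 2** (Schnyder [20])**.** *A graph is planar if and only if the incidence order of its vertices and edges has dimension at most three.*

**Theorem 3** (Shallow cuttings; see [1])**.** *Let $P$ be a set of $s$ points in $\mathbb{R}^3$, no two of which agree in a coordinate, and let $k\ge1$. One can find in polynomial time $O(1+s/k)$ points, called apexes, with the following properties. Each apex dominates $O(k)$ points of $P$. Each point of $P$ that dominates at most $k$ points of $P$ is dominated by an apex.*

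**Theorem 4** (Calinescu and Zelikovsky [3]; see also [4])**.** *Fix $\varepsilon>0$. Consider a rooted tree with $s$ nodes and non-negative node costs. Let $g$ be an integer-valued monotone submodular function on its leaves, with $g(\emptyset)=0$ and maximum value $k$. A cheapest subtree that contains the root and attains the value $k$ can be approximated within $O(\log^{1+\varepsilon}s\cdot\log k)$ in polynomial time.*

We also use the following *merging rule*. Non-negative numbers that are at most $2W/3$ each and have sum at most $W$ can be split into two groups with sum at most $2W/3$ each. Indeed, put them into the first group in decreasing order until its sum reaches $W/3$ or none is left.

## 3 Separators

Let $M$ be convex, let $c,w\in\mathbb{Q}_+^M$, and let $r$ satisfy $c({\downarrow}i\cap M)\le r$ for every $i\in M$. Put $W:=c(M)$. A *$\kappa$-separator* for $(M,c,w,r)$ is an ideal $C$ of $M$ such that

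$$c(C)\le\kappa\sqrt{rW},\qquad w(K)\le\tfrac23\,w(M)\ \text{ for every component $K$ of $M\setminus C$.}$$

In the next two proofs, all closures are taken inside $M$.

**Lemma 5.** *If the cover graph has no $K_h$-minor, then a $4h^{3/2}$-separator can be found in polynomial time.*

*Proof.* If $hr\ge W$, take $C:=M$. Otherwise define $\ell:=\lceil\sqrt{W/(hr)}\rceil$ and $\theta:=2\sqrt{hrW}$. Then $W/\ell\le\theta$ and $h\ell r\le\theta$. Also, $\ell\le n$ because $W\le nr$.

We work in the cover graph of $M$, and call a set *heavy* if its $w$-weight exceeds $w(M)/2$. If no component is heavy, take $C:=\emptyset$. For $X\subseteq F\subseteq M$, let ${\downarrow_F}X$ be the set of vertices reachable from $X$ by descending paths inside $F$. Define ${\uparrow_F}X$ symmetrically.

We maintain a heavy connected set $F$ and pairs $(V_1,\Sigma_1),\dots,(V_k,\Sigma_k)$ of vertex sets with the following properties.

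- **(a)** The sets $F,V_1,\dots,V_k$ are connected, pairwise disjoint, and pairwise adjacent. Every neighbor of $F$ outside $F$ lies in some $V_i$.
- **(b)** We have $c(\Sigma_i)\le\theta$. For every edge $xy$ with $x\in F$ and $y\in V_i$, we have ${\downarrow}y\subseteq\Sigma_i$ if $y\prec x$, and ${\downarrow_F}x\subseteq\Sigma_i$ if $x\prec y$.

Initially $F$ is the heavy component and $k=0$. Property (a) implies $k\le h-2$.

Let $C_0$ be the ideal generated by the lower ends of the edges leaving $F$. A descending path that starts in $F$ either stays in $F$ or leaves it at a vertex $y$ to which the first case of (b) applies. Hence $C_0\subseteq\bigcup_i\Sigma_i$, and $c(C_0)\le k\theta$. For the same reason, $C_0\cup T$ is an ideal whenever $T\subseteq F$ and ${\downarrow_F}T=T$. Every edge leaving $F$ meets $C_0$, and $M\setminus F$ is not heavy. Thus a heavy component of $M\setminus(C_0\cup T)$ must lie in $F\setminus T$.

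Let $N_i$ be the set of vertices of $F$ adjacent to $V_i$. Define increasing sequences of sets by

$$Q_{i,1}:={\uparrow_F}N_i,\qquad Q_{i,j+1}:={\uparrow_F}{\downarrow_F}Q_{i,j}.$$

*Case 1: some $v\in F$ lies in $Q_{i,\ell}$ for every $i$.* This includes the case $k=0$. For each $i$ there are vertices $v=u_\ell,u_{\ell-1},\dots,u_1$ such that consecutive sets ${\downarrow_F}u_j$ intersect and ${\downarrow_F}u_1$ meets $N_i$. Let $T$ be the union of ${\downarrow_F}v$ and all these sets. Then $T$ is connected and adjacent to every $V_i$. Moreover, ${\downarrow_F}T=T$ and $c({\downarrow}T)\le h\ell r\le\theta$.

If $F\setminus T$ has no heavy component, output $C_0\cup T$. Otherwise replace $F$ by that component and add the pair $(T,{\downarrow}T)$. Every edge between the new $F$ and $T$ has its lower end in $T$, so (b) holds for the new pair.

*Case 2: there is no such vertex.* For fixed $i$, the sets ${\downarrow_F}Q_{i,j}\setminus Q_{i,j}\subseteq Q_{i,j+1}\setminus Q_{i,j}$ are pairwise disjoint. So we can choose $j\le\ell$ such that $Q_i:=Q_{i,j}$ and $E_i:={\downarrow_F}Q_i\setminus Q_i$ satisfy $c(E_i)\le W/\ell\le\theta$. Since ${\uparrow_F}Q_i=Q_i$, we have ${\downarrow_F}E_i=E_i$, and every edge between $Q_i$ and $F\setminus Q_i$ has its lower end in $E_i$.

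Suppose that some $F\setminus Q_i$ has a heavy component. Replace $F$ by it, and replace $(V_i,\Sigma_i)$ by $(V_i\cup Q_i,E_i)$. The set $V_i\cup Q_i$ is connected. Since $N_i\subseteq Q_i$, the new $F$ has no neighbor in the old $V_i$. Hence (b) holds for the new pair.

If no $F\setminus Q_i$ has a heavy component, output $C_0\cup E_1\cup\dots\cup E_k$. For each $i$, a connected subset of $F\setminus\bigcup_jE_j$ is contained in $Q_i$ or disjoint from it. Since $\bigcap_iQ_i=\emptyset$, it is disjoint from some $Q_i$, and so it is not heavy.

After each replacement of $F$, we discard the pairs whose set $V_i$ is no longer adjacent to $F$. Then (a) holds, and (b) persists for the unchanged pairs because $F$ has shrunk. It shrinks strictly, so there are at most $n$ iterations. The output leaves no heavy component and costs at most $2h\theta=4h^{3/2}\sqrt{rW}$. □

**Lemma 6.** *Given an embedding of the order in $\mathbb{R}^3$, an $O(1)$-separator can be found in polynomial time.*

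*Proof.* We may assume $0<r<W$, since otherwise $C:=M$ works. Replace each coordinate by its rank, breaking ties according to one fixed linear extension. This preserves the order, and the elements become integer points, no two of which agree in a coordinate.

Replace each $v\in M$ by $1+\lfloor|M|c(v)/r\rfloor$ points $v-(t,t,t)$ with distinct $t\in[0,1)$, including $t=0$. There are at most $|M|(1+W/r)\le n(n+1)$ points, and each element of $M$ dominates at most $2|M|$ of them. Apply Theorem 3 with $k=2|M|$. We obtain a set $R$ of $O(W/r)$ apexes such that every element of $M$ is dominated by an apex. An apex that dominates $v$ dominates all copies of $v$. Hence

$$c(\{v\in M\mid v\le p\})=O(r)\qquad(p\in R).$$

By changing fractional parts, we make the coordinates of the apexes distinct without changing which elements they dominate. We then delete every apex dominated by another one.

Let $p\wedge p'$ denote the coordinatewise minimum. Define a graph $G$ on $R$ by joining $p$ and $p'$ when no third apex dominates $p\wedge p'$. Consider the apexes together with the points $p\wedge p'$ for the edges $pp'$. With the order reversed, they form the incidence order of $G$. So $G$ is planar by Theorem 2.

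We claim that $R_v:=\{p\in R\mid p\ge v\}$ is connected in $G$ for every $v\in M$. Otherwise, split $R_v$ into non-empty parts $R',R''$ with no edge between them. Choose $p'\in R'$ and $p''\in R''$ maximizing the coordinate sum of $p'\wedge p''$. A third apex $p$ dominates $p'\wedge p''$, and hence $p\in R_v$. By symmetry, assume $p\in R'$. In some coordinate $p'$ is smaller than $p''$, and in that coordinate $p$ is strictly larger than $p'$. Thus $p\wedge p''$ dominates $p'\wedge p''$ and has a larger coordinate sum, a contradiction.

Move the weight $w(v)$ of each $v\in M$ to one apex in $R_v$. Let $Z$ be the set given by Theorem 1 for $G$, and define $C:=\{v\in M\mid R_v\cap Z\ne\emptyset\}$. This is an ideal of cost $O(r\sqrt{W/r})=O(\sqrt{rW})$.

For $v\notin C$, the set $R_v$ lies in one component of $G-Z$. If $v\preceq u$, then $\emptyset\ne R_u\subseteq R_v$. Hence all the weight of a component of $M\setminus C$ was moved into a single component of $G-Z$, and it is at most $2w(M)/3$. □

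Lemmas 5 and 6 give the separator theorem.

**Theorem 7.** *There is a positive integer $\kappa=O(h^{3/2})$ such that, in an admissible order, a $\kappa$-separator for any $(M,c,w,r)$ can be found in polynomial time.*

From here through Section 6, the order is admissible and $\kappa$ is this constant.

## 4 Algorithms

Let $L$ be the least positive integer with $(3/2)^L\ge\Pi(\Pi+1)$, and define $\lambda:=\kappa^2L^2$. A *split* of a set $J\subseteq N$ with $|J|\ge2$ is a triple $(Z,J_1,J_2)$ such that $Z\subseteq J$, $|Z|\le\lambda$, and $J_1,J_2$ partition $J$ into parts of size at most $2|J|/3$. Its *overlap* is $({\downarrow}J_1\cap{\downarrow}J_2)\setminus{\downarrow}Z$.

**Lemma 8.** *For every $J$ with $|J|\ge2$ and every $c'\in\mathbb{Q}_+^N$, one can find in polynomial time a split of $J$ whose overlap has $c'$-weight at most $c'({\downarrow}J)/L$.*

*Proof.* Put $r:=c'({\downarrow}J)/\lambda$. Starting with $Z=\emptyset$, add an element $j\in J$ to $Z$ as long as $c'({\downarrow}j\setminus{\downarrow}Z)>r$ for some $j$. At most $\lambda$ elements are added.

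Let $M:={\downarrow}J\setminus{\downarrow}Z$. Every element of $M$ lies below an element of $J$, so Theorem 7 applies to $(M,c',\chi_J,r)$. It gives an ideal $C$ of $M$ with $c'(C)\le c'({\downarrow}J)/L$.

Partition $J$ into its intersections with the components of $M\setminus C$ and into singletons for the remaining elements. The merging rule gives $J_1$ and $J_2$. If $v\in M\setminus C$, then all elements of $J$ above $v$ lie in the component of $v$. So the overlap is contained in $C$. □

The cost that matters is that of an unknown optimal solution. The standard reweighting argument removes the dependence on it.

**Lemma 9.** *For every $J$ with $|J|\ge2$, one can sample in polynomial time a split of $J$ whose overlap contains each element of $N$ with probability at most $3/L$.*

*Proof.* Start with unit weights. In each of $t:=\lceil L\ln n\rceil$ rounds, apply Lemma 8 and double the weights in the overlap. The final total weight is at most $n(1+1/L)^t\le e^{2t/L}$. If an element lies in $s$ overlaps, then $2^s\le e^{2t/L}$, and so $s\le3t/L$. Return one of the $t$ splits uniformly at random. □

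Both algorithms are run for every power of two $B$ with $1\le B\le2c(N)$, and the best output is kept. For a given $B$, define a set $U$ as follows. Partition $N$ into $\Pi$ chains by Dilworth's theorem. For every chain and every $q\in\{0,\dots,\Pi\}$, put into $U$ the largest element $i$ of the chain with $c({\downarrow}i)\le qB/\Pi$, if there is one. Then $|U|\le(3/2)^L$.

For $X,Y\subseteq U$, define $\nu(X):=\mu({\downarrow}X)$ and $\nu_Y(X):=\nu(X\cup Y)-\nu(Y)$. The function $\nu$ is monotone and submodular, because ${\downarrow}(X\cup Y)={\downarrow}X\cup{\downarrow}Y$ and ${\downarrow}(X\cap Y)\subseteq{\downarrow}X\cap{\downarrow}Y$. We skip $B$ if $\nu(U)<\mu(N)$.

The first algorithm builds a rooted tree. Each node carries a subset of $N$, and the cost of the node is the cost of this subset. For $J\subseteq U$, an ideal $D$, and a number $b$, the tree $\mathsf{Tree}(J,D,b)$ has a root carrying $\emptyset$. With $J':=\{j\in J\mid c({\downarrow}j\setminus D)\le b\}$, the rest is defined as follows.

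- **(T1)** Suppose that $|J'|\le1$ or $b\le B/\Pi$. For each $j\in J'$, attach to the root a leaf labeled $j$ that carries ${\downarrow}j\setminus D$.
- **(T2)** Otherwise, attach $\mathsf{Tree}(J',D,b/2)$ to the root. In addition, sample a split $(Z,J_1,J_2)$ of $J'$ by Lemma 9. Attach to the root a node carrying ${\downarrow}Z\setminus D$, and attach $\mathsf{Tree}(J_1,D\cup{\downarrow}Z,b)$ and $\mathsf{Tree}(J_2,D\cup{\downarrow}Z,b)$ to that node.

**Algorithm 1**

**Step 1:** Construct $\mathsf{Tree}(U,\emptyset,2B)$, using independent samples.

**Step 2:** Apply Theorem 4 to this tree, where the value of a set of leaves is the value of $\nu$ on their labels. Let $X$ be the set of labels in the resulting subtree.

**Step 3:** If $\nu(X)=\mu(N)$, output ${\downarrow}X$.

**End of Algorithm**

The second algorithm enumerates the sets $Z$ and never computes a separator. Define $\hat c(X):=\lceil\Pi c(X)/B\rceil$. For an ideal $D$, a set $Y\subseteq U$, and integers $b,t\ge0$, the procedure $\mathsf{Greedy}(D,b,Y,t)$ considers every $Z\subseteq U$ with $|Z|\le\lambda$ and $\hat c({\downarrow}Z\setminus D)\le b$. It forms the following candidates.

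- **(G1)** The set $Z$ itself.
- **(G2)** If $t\ge1$, the set $Z\cup X_1\cup X_2$ for every pair of integers $b_1,b_2\ge0$ with $b_1+b_2=b-\hat c({\downarrow}Z\setminus D)$, where
$$X_1:=\mathsf{Greedy}(D\cup{\downarrow}Z,b_1,Y,t-1),\qquad X_2:=\mathsf{Greedy}(D\cup{\downarrow}Z,b_2,Y\cup X_1,t-1).$$

It returns a candidate $X$ maximizing $\nu_Y(X)$.

**Algorithm 2**

**Step 1:** Set $Y:=\emptyset$.

**Step 2:** If $\nu(Y)=\mu(N)$, output ${\downarrow}Y$ and stop.

**Step 3:** Add $\mathsf{Greedy}(\emptyset,8\Pi,Y,L)$ to $Y$, and return to Step 2.

**End of Algorithm**

Every singleton of $U$ is a candidate in Step 3, so Algorithm 2 stops after at most $|U|$ executions of that step.

## 5 Analysis

We analyze the run with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$.

**Lemma 10.** *There is a set $S\subseteq U$ with $|S|\le\Pi$, $\nu(S)=\mu(N)$, and $c({\downarrow}S)\le2B$.*

*Proof.* Let $X^*$ be optimal. For each chain that meets $X^*$, let $i$ be its largest element in $X^*$. Put into $S$ the element $u\in U$ chosen for this chain and for $q=\lceil\Pi c({\downarrow}i)/B\rceil$. Then $i\preceq u$ and $c({\downarrow}u\setminus{\downarrow}i)\le B/\Pi$. Hence $X^*\subseteq{\downarrow}S$ and $c({\downarrow}S)\le\mathrm{OPT}+B$. □

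**Lemma 11.** *Let $S'\subseteq J\subseteq U$, and let $t\ge0$ be an integer with $|J|\le(3/2)^t$. Suppose that $\beta:=c({\downarrow}S'\setminus D)\le b$. Then $\mathsf{Tree}(J,D,b)$ always has a subtree that contains the root and all labels in $S'$. The expected minimum cost of such a subtree is at most*

$$(2\lambda t+1)(1+3/L)^t\beta+|S'|B/\Pi.$$

*Proof.* We use induction along the recursion. Since $\beta\le b$, we have $S'\subseteq J'$. In case (T1), the leaves of $S'$ cost $\beta$ if $|J'|\le1$, and at most $|S'|B/\Pi$ otherwise. In case (T2) with $\beta\le b/2$, apply the induction hypothesis to $\mathsf{Tree}(J',D,b/2)$.

In case (T2) with $\beta>b/2$, we have $t\ge1$. We use the node carrying ${\downarrow}Z\setminus D$. Since $Z\subseteq J'$, it costs at most $\lambda b\le2\lambda\beta$. Define $S_i:=S'\cap J_i$ and $\beta_i:=c({\downarrow}S_i\setminus(D\cup{\downarrow}Z))\le b$.

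An element counted in both $\beta_1$ and $\beta_2$ lies in ${\downarrow}S'\setminus D$ and in the overlap. Thus Lemma 9 gives $\mathbb{E}[\beta_1+\beta_2]\le(1+3/L)\beta$. Condition on the split, and apply the induction hypothesis with $t-1$ to both subtrees. The expected cost is at most

$$2\lambda\beta+(2\lambda(t-1)+1)(1+3/L)^t\beta+|S'|B/\Pi,$$

which is within the claimed bound. □

**Lemma 12.** *The set $X=\mathsf{Greedy}(D,b,Y,t)$ satisfies $c({\downarrow}X\setminus D)\le bB/\Pi$. Moreover, for every non-empty $S'\subseteq U$ with $|S'|\le(3/2)^t$, there is an integer*

$$b(S',D,t)\le(1+1/L)^t\cdot\frac{\Pi\, c({\downarrow}S'\setminus D)}{B}+2|S'|-1$$

*such that $\nu_Y(X)\ge\nu_Y(S')/(t+1)$ for every $Y$ and every $b\ge b(S',D,t)$.*

*Proof.* The cost bound follows by induction from the choice of $b_1$ and $b_2$. We prove the second statement by induction on $t$. If $|S'|=1$, define $b(S',D,t):=\hat c({\downarrow}S'\setminus D)$. Then $S'$ is a candidate.

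Otherwise $t\ge1$. Apply Lemma 8 to $S'$ with the weights that equal $c$ outside $D$ and zero on $D$. For the resulting split $(Z,S_1,S_2)$ and $D':=D\cup{\downarrow}Z$,

$$c({\downarrow}Z\setminus D)+c({\downarrow}S_1\setminus D')+c({\downarrow}S_2\setminus D')\le(1+1/L)\,c({\downarrow}S'\setminus D).$$

Both $S_1$ and $S_2$ are non-empty. Hence

$$b(S',D,t):=\hat c({\downarrow}Z\setminus D)+b(S_1,D',t-1)+b(S_2,D',t-1)$$

satisfies the required bound. If $b$ is at least this number, then (G2) tries $Z$ with budgets $b_i\ge b(S_i,D',t-1)$. By induction and submodularity,

$$t\,\nu_Y(X_1\cup X_2)\ge\nu_Y(S_1)+\nu_{Y\cup X_1}(S_2)\ge\nu_{Y\cup X_1}(S')\ge\nu_Y(S')-\nu_Y(X_1\cup X_2).$$

Thus this candidate has value at least $\nu_Y(S')/(t+1)$. □

These lemmas yield the main result for submodular covering constraints.

**Theorem 13.** *Consider problem* (1)*, with linear cost and integer-valued $\mu$, on admissible orders.*

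1. *For every fixed $\varepsilon>0$, Algorithm 1 runs in polynomial time and finds a feasible solution of expected cost $O(\log^{4+\varepsilon}\Pi\cdot\log\mu(N))\cdot\mathrm{OPT}$.*
2. *Algorithm 2 finds a feasible solution of cost $O(\log\Pi\cdot\log\mu(N))\cdot\mathrm{OPT}$. Its running time is $2^{O(\log^4\Pi)}$ times a polynomial in the input size.*

*Proof.* (1) Every recursive call of $\mathsf{Tree}$ halves $b$ or multiplies $|J|$ by at most $2/3$. So the recursion has depth $O(L)$ and branching at most three, and the tree has $(2\Pi)^{O(1)}$ nodes.

The sets carried on the path from the root to a leaf labeled $j$ cover ${\downarrow}j$. Hence $c({\downarrow}X)$ is at most the cost of the subtree found in Step 2. By Lemmas 10 and 11, a subtree of value $\mu(N)$ always exists, and the cheapest one has expected cost at most

$$(2\lambda L+1)e^3\cdot2B+B=O(L^3B).$$

Theorem 4 now gives the ratio.

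(2) For the set $S$ of Lemma 10, we have $b(S,\emptyset,L)\le2e\Pi+2\Pi\le8\Pi$. By Lemma 12, each execution of Step 3 adds cost at most $8B$ and multiplies $\mu(N)-\nu(Y)$ by at most $1-1/(L+1)$. This difference is an integer, so there are at most $1+(L+1)\ln\mu(N)$ executions. The recursion has depth $L$ and branching $(2\Pi)^{O(\lambda)}$, which gives the running time. □

## 6 Special Cases

We turn to the precedence constrained covering problem of [18]. We are given $A\in\mathbb{Z}_+^{m\times N}$, $q\in\mathbb{Z}_+^m$, and $c,d\in\mathbb{Z}_+^N$, all encoded in binary.

$$\begin{array}{ll}\text{Minimize}& c^\top x\\ \text{subject to}& Ax\ge q\\ & x(i)\ge x(j)\quad(i\preceq j)\\ & 0\le x\le d,\quad x\in\mathbb{Z}^N.\end{array}\tag{2}$$

Repeated separation gives an analogue for ideals of the divisions of planar graphs [8].

**Lemma 14.** *Let $M$ be convex, let $r>0$ satisfy $c({\downarrow}i\cap M)\le r$ for all $i\in M$, and let $0<\delta\le1$. In polynomial time one can cover $M$ by ideals of $M$ that cost at most $256\kappa^2r/\delta^2$ each and at most $(1+\delta)c(M)$ in total.*

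*Proof.* Start with $I=M$. If $c(I)>256\kappa^2r/\delta^2$, take a $\kappa$-separator $C$ for $(I,c,c,r)$. Merge the components of $I\setminus C$ into two groups of cost at most $2c(I)/3$. Adding $C$ to each group gives ideals $I_1$ and $I_2$, on which we recurse.

Define $e(I):=\kappa\sqrt{r/c(I)}<\delta/16$. Then

$$c(I_1),\,c(I_2)\le\tfrac34c(I),\qquad c(I_1)+c(I_2)\le(1+e(I))\,c(I).$$

Since $c(M)\le nr$, the recursion has depth $O(\log n)$. Along any branch, the values $e(I)$ sum to at most $(\delta/16)/(1-\sqrt3/2)<\delta/2$. So the final ideals have total cost at most $e^{\delta/2}c(M)\le(1+\delta)c(M)$. □

**Theorem 15.** *For every fixed $m$, problem* (2) *on admissible orders has a polynomial-time approximation scheme.*

*Proof.* Let $\varepsilon=1/k$ for an integer $k\ge2$. Let $x^*$ be optimal, with value $\mathrm{OPT}$. Testing the largest zero-cost vector that respects the order and the bounds detects whether $\mathrm{OPT}=0$. Otherwise, guess a power of two $B$ with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$, and define

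$$\delta:=\varepsilon^{m+1},\qquad \Gamma:=256\kappa^2/\delta^2,\qquad r:=\varepsilon B/(m\Gamma).$$

*The relaxation.* For $p=1,\dots,k$, the ideal $X_p^*:=\{i\mid x^*(i)\ge p\}$ costs at most $B$. The greedy choice used in Lemma 8 gives a set $Z_p\subseteq X_p^*$ with $|Z_p|\le B/r$ such that $c({\downarrow}i\setminus{\downarrow}Z_p)\le r$ for all $i\in X_p^*$. Since $B/r$ is a constant, we can guess all the sets $Z_p$. Add to the linear relaxation of (2) the constraints

$$x(i)\ge p\ \text{ if }i\in{\downarrow}Z_p,\qquad x(i)\le p-1\ \text{ if }c({\downarrow}i\setminus{\downarrow}Z_p)>r.$$

The vector $x^*$ satisfies them. Let $x$ be an optimal vertex, so that $c^\top x\le\mathrm{OPT}$.

The vector $x$ takes at most $m$ distinct non-integer values. Otherwise, some non-zero vector $z$ with $Az=0$ is constant on the level set of each such value and vanishes elsewhere. Small perturbations of $x$ by $\pm z$ would remain feasible, which is impossible at a vertex.

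Round up all coordinates of $x$ that exceed $k$. For $p\le k$, define $M_p:=\{i\mid p-1<x(i)<p\}$. Define $y(i):=x(i)-(p-1)$ on $M_p$, and $y(i):=0$ outside these sets. Each $M_p$ is convex and disjoint from ${\downarrow}Z_p$, and the added constraints give $c({\downarrow}i\cap M_p)\le r$ for $i\in M_p$. Rounding up on an ideal of $M_p$ and down on the rest of $M_p$ preserves the order constraints and the bounds. It remains to choose these ideals.

*Small blocks.* Fix $p$. List the distinct values of $y$ on $M_p$ in decreasing order, and start a new group whenever a value is less than $\varepsilon$ times its predecessor. Consider a group with largest value $t$. Its smallest value is at least $\varepsilon^mt$. Let $M$ be the ideal of $M_p$ on which $y$ is at least this smallest value.

Cover $M$ by ideals $I$ as in Lemma 14, so that $c(I)\le\Gamma r$. Assign each element whose value is in the group to one ideal $I$ that contains it. Let $H_I$ be the set assigned to $I$, and call $I$ a *block*. Over all $p$ and all groups, the sets $H_I$ partition the support of $y$.

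For $\tau\in(0,1]$, define

$$H_I(\tau):=\{i\in H_I\mid y(i)\ge\tau\},\qquad Y_I(\tau):={\downarrow}H_I(\tau)\cap M_p\subseteq I.$$

If $\tau$ is uniformly random, then $\sum_I\mathbb{E}[\chi_{H_I(\tau)}]=y$. Also, an element $v\in I$ lies in $Y_I(\tau)$ with probability at most $\min\{y(v),t\}$. Hence the expected costs of the sets $Y_I(\tau)$ in one group sum to at most

$$\sum_{v\in M}c(v)\min\{y(v),t\}+t\,\delta\,c(M)\le(1+\varepsilon)\sum_{v\in M}c(v)\min\{y(v),t\}.$$

An element $v$ contributes only to its own group and to later groups, and the $s$-th later group has $t\le\varepsilon^sy(v)$. Therefore

$$\sum_I\mathbb{E}[c(Y_I(\tau))]\le\frac{1+\varepsilon}{1-\varepsilon}\,c^\top y\le(1+4\varepsilon)\,c^\top y.\tag{3}$$

*Rounding.* Let $\tau$ now range over $1$ and the positive values of $y$, and consider the following linear program.

$$\begin{array}{ll}\text{Minimize}&\sum_{I,\tau}c(Y_I(\tau))\,\xi(I,\tau)\\ \text{subject to}&\sum_{I,\tau}A\chi_{H_I(\tau)}\,\xi(I,\tau)\ge Ay\\ &\sum_\tau\xi(I,\tau)=1\quad\text{for every block }I\\ &\xi\ge0.\end{array}$$

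By (3), its value is at most $(1+4\varepsilon)c^\top y$. At an optimal vertex, at most $m$ blocks have more than one positive variable. For each of these blocks we select all of $I$, at a total cost of at most $m\Gamma r=\varepsilon B$. For every other block we select the set $Y_I(\tau)$ with $\xi(I,\tau)=1$.

In each $M_p$, round up on the union of the selected sets and down elsewhere. The sets $H_I$ are disjoint and $A\ge0$, so the covering inequalities hold. The coordinates exceeding $k$ grew by a factor of at most $1+\varepsilon$. Thus the final cost is at most $(1+4\varepsilon)c^\top x+\varepsilon B\le(1+6\varepsilon)\mathrm{OPT}$. □

In the *partially ordered knapsack problem*, we are given costs $c\in\mathbb{Z}_+^N$, profits $a\in\mathbb{Z}_+^N$, and a budget $B$. We seek an ideal $X$ with $c(X)\le B$ that maximizes $a(X)$.

**Theorem 16.** *The partially ordered knapsack problem on admissible orders has a polynomial-time approximation scheme.*

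*Proof.* We first bound the VC-dimension of the family $\{{\uparrow}v\mid v\in N\}$. Suppose that it shatters a set $Y$ of size $s\ge2$. For each pair in $Y$, choose an element $v$ such that ${\uparrow}v\cap Y$ is this pair, and let $M'$ be the union of these sets ${\uparrow}v$. Apply Theorem 7 to $(M',\chi_Y,\chi_Y,2)$ in the reversed order. The separator $C$ is closed upward, so all elements of $Y\setminus C$ lie in one component. Hence $s-\kappa\sqrt{2s}\le2s/3$, that is, $s\le18\kappa^2$.

Let $X^*$ be optimal with profit $P>0$, let $0<\varepsilon<1$, and put $\eta:=\varepsilon/(512\kappa^2)$. We use the $\eta$-net theorem [11]: for a family of VC-dimension $s$ on a finite probability space, some $O((s/\eta)\log(s/\eta))$ points meet every member of probability greater than $\eta$. Apply it to $X^*$ with probabilities $a(i)/P$. We obtain a set $Z\subseteq X^*$ of constant size such that every element $v$ of $M:=X^*\setminus{\downarrow}Z$ satisfies $a({\uparrow}v\cap M)\le\eta P$.

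Apply Lemma 14 to $M$ in the reversed order, with weights $a$ and $\delta=1$. It covers $M$ by upward closed subsets with profit at most $\varepsilon P/2$ each and at most $2P$ in total. Merge them greedily into at most $5/\varepsilon$ sets of profit at most $\varepsilon P$. One of these sets costs at least $\varepsilon c(M)/5$. Deleting it from $X^*$ leaves an ideal $X\supseteq{\downarrow}Z$ with

$$a(X)\ge(1-\varepsilon)P,\qquad c(X\setminus{\downarrow}Z)\le(1-\varepsilon/5)\,(B-c({\downarrow}Z)).$$

The algorithm guesses $Z$. It applies Theorem 15 with ratio $1+\varepsilon/5$ to $N\setminus{\downarrow}Z$, with $d\equiv1$ and the single constraint $a^\top x\ge q$. For every integer $0\le q\le a(X\setminus{\downarrow}Z)$, the output fits into the remaining budget. Binary search finds a value $q$ for which the output fits while the call for $q+1$ fails. This value is at least $a(X\setminus{\downarrow}Z)$. Adding ${\downarrow}Z$ to the output gives a feasible ideal of profit at least $(1-\varepsilon)P$. □

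## 7 Lower Bounds

The group Steiner problem on trees is the case of (1) in which the order is a rooted tree and $\mu$ counts the groups that are reached. For input size $s$, it has no quasi-polynomial-time $\log^{2-\varepsilon}s$-approximation unless NP has quasi-polynomial-time Las Vegas algorithms [10] (see also [22]). Theorem 13(2) gives $O(\log^2s)$ on these instances, so its exponent of the logarithm is optimal.

Known hardness results also mark the limits of the two classes of orders.

**Theorem 17.** *Consider either the orders given with an embedding in $\mathbb{R}^4$, or the orders whose cover graph has maximum degree three.*

1. *For every $\varepsilon>0$, problem* (1) *with $\mu(N)\le n$ has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms.*
2. *Under the Exponential Time Hypothesis, problem* (2) *with $m=1$ and $d\equiv1$ has no polynomial-time constant-factor approximation.*

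*Proof.* Take a bipartite graph with sides $\{u_1,\dots,u_s\}$ and $\{v_1,\dots,v_s\}$. Give its vertices cost one and its edges cost zero, and put each edge above its two ends. With $t:=s+1$, this order embeds in $\mathbb{R}^4$ by

$$u_i\mapsto(i,-i,-t,-t),\qquad v_j\mapsto(-t,-t,j,-j),\qquad u_iv_j\mapsto(i,-i,j,-j).$$

Alternatively, put above each vertex a chain of zero-cost elements, one for each incident edge, and put each edge above its two chain elements. The cover graph then has maximum degree three. In both orders, a cheapest ideal containing a given set of edges costs exactly the number of their ends.

(1) In the Min-Rep problem, the edges of a bipartite graph are partitioned into classes, and we seek the fewest vertices that span an edge of every class. This is problem (1) when $\mu(X)$ is the number of classes that meet $X$. Min-Rep has the stated hardness for every $\varepsilon>0$ [15], and our instance has polynomial size.

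(2) Under the hypothesis, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span $o(1)\binom k2$ edges [17]. Apply the construction to the bipartite double cover, and require $k(k-1)$ edges. A $k$-clique gives a solution of cost $2k$. Conversely, a solution of cost at most $2\alpha k$ gives at most $2\alpha k$ vertices of the original graph that span at least $\binom k2$ edges. By averaging, some $k$ of them span at least $\binom k2/(8\alpha^2)$ edges. So an $\alpha$-approximation with constant $\alpha$ would distinguish the two cases. □

A class of graphs closed under topological minors either excludes a fixed minor or contains all graphs of maximum degree three. Hence, under the assumptions of Theorem 17 (in their randomized form for randomized algorithms), Theorems 13 and 15 hold for such a class of cover graphs exactly when it excludes a minor. Likewise, they hold for the orders given with an embedding in $\mathbb{R}^d$ exactly when $d\le3$.
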